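# Subspace Selection in Gaussian Process Bandits: Thompson Sampling Pays Logarithmically for the Number of Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperprior over Gaussian process (GP) priors is a standard way to express that only $s$ of the $d$ inputs of a blackbox function matter. This creates at least $\binom ds$ candidate priors. The known regret bound for HyperPrior GP Thompson sampling (HP-GP-TS) is linear in that number, although experiments show almost no growth. We close this gap for arms on a grid. If ties between maximizers are broken uniformly, HP-GP-TS has Bayesian regret $\tilde{\mathcal O}(\sqrt{T\log d})$ for every hyperprior on the active set. The kernel family, its continuous hyperparameters and the mean function may be unknown as well. The result follows from a bound for arbitrary, possibly non-Gaussian, priors whose information ratio does not depend on $d$. We also prove that the factor $\sqrt{\log d}$ cannot be removed and that the tie rule is essential: breaking ties lexicographically can raise the regret to $\Omega\big(\sqrt{T\binom ds}\big)$.

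## 1 Introduction

GP bandit algorithms need a prior, and in high dimension the most consequential part of that prior is the set of inputs on which the reward depends. This set is rarely known. A common remedy is to place a hyperprior on it and let the posterior decide (Eriksson and Jankowiak, 2021). With $s$ active inputs among $d$, the set $P$ of candidate priors has at least $\binom ds$ elements, and it is infinite once the lengthscales are continuous.

Table 1 summarizes what is known. Sandberg and Haghir Chehreghani (2025) analyze HP-GP-TS, the bi-level sampling scheme of Hong et al. (2022) and Lu et al. (2023). Their bound contains a term $|P|\sqrt T$, so it is informative only after about $\binom ds^2$ rounds. Prior elimination (Ziomek et al., 2025) pays a factor $\sqrt{|P|}$. In the subspace experiment of Sandberg and Haghir Chehreghani, the elimination methods do scale roughly as $\sqrt{|P|}$, but the regret of HP-GP-TS is nearly constant. Their theory does not account for this.

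**Table 1.** Regret with $s$ active inputs among $d$, up to logarithms of the horizon and of the grid resolution. The second and third rows also omit logarithms of the numbers of arms and priors. The quantities $\hat\gamma_T$ and $\bar\gamma_T(P_1)$ are the worst-case and hyperprior-weighted information gains.

| Work | Algorithm | Supports unknown | Regret |
|---|---|---|---|
| Chen et al. (2012) | Group tests, then GP-UCB | Active set (known RBF kernel) | $\sqrt T+\operatorname{polylog}d$ |
| Ziomek et al. (2025) | PE-GP-UCB | Prior in a finite set | $\sqrt{T\lvert P\rvert\hat\gamma_T}$ |
| Sandberg and Haghir Chehreghani (2025) | HP-GP-TS | Prior in a finite set | $\sqrt{T\bar\gamma_T(P_1)}+\lvert P\rvert\sqrt T$ |
| **This work** | HP-GP-TS, uniform ties | Active set, kernel and mean (regular priors) | $\sqrt{T\log d}$ |
| **This work** | HP-GP-TS, lexicographic ties | Active set | $\Omega(\sqrt{T\lvert P\rvert})$ |

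We identify a mechanism that earlier analyses do not use. A posterior sample that ignores an input is maximized at every value of that input. If the algorithm picks this value at random, then each query exploits the sampled subspace and also runs a randomized experiment on all the other inputs. We show that this alone removes the polynomial dependence on $|P|$.

Our contributions are the following.

- We bound the regret of Thompson sampling with uniform ties for **every** prior on functions of $s$ unknown inputs (Theorem 4.4). The ambient dimension enters only through $\sqrt{\log d}$, and no minimum effect size is assumed.
- We deduce a regret bound of $\tilde{\mathcal O}(\sqrt{T\log d})$ for HP-GP-TS with arbitrary hyperpriors over an infinite-dimensional class of GP priors (Theorem 4.7). The class contains the RBF, Matérn and rational quadratic kernels.
- We prove that $\sqrt{\log d}$ is the correct dependence for this algorithm. We also give an instance on which changing only the tie rule replaces $\sqrt{\log|P|}$ by $\sqrt{|P|}$ (Theorem 5.1).

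## 2 Background and problem statement

**Problem statement.** Let $n=2^J\ge2$ and $\mathcal X=\{0,1/n,\dots,1-1/n\}^d$. A prior $p^*$ is drawn from a known hyperprior $P_1$ on a possibly uncountable set $P$, and then $f\sim\mathcal{GP}(\mu_{p^*},k_{p^*})$. In round $t\in[T]$ the agent selects $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The history before round $t$ is $H_t$. The Bayesian regret is
$$\mathrm{BR}(T)=\sum_{t\in[T]}\mathbb E[\operatorname{gap}_f(x_t)],\qquad \operatorname{gap}_f(x)=\max_{\mathcal X}f-f(x).$$

Each prior has an active set $S\subseteq[d]$ of size $s\geq1$, and $f(x)$ depends only on $x_S$. Smaller active sets can be padded, and $s$ is used only in the analysis. Some of our results hold for any joint law of such a pair $(S,f)$ with $\mathbb E\|f\|_\infty<\infty$. We call such a law an *$s$-sparse prior*.

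Throughout, $T\ge2$ and $L=\log_2(nT)$. Entropy is denoted by $\operatorname{Ent}$, and $C_s$ denotes a constant that depends only on $s$. The notation $\tilde{\mathcal O}$ hides powers of $L$, but nothing that depends on $d$ or $|P|$.

**Boxes.** A *shape* on $S$ is a vector $\mathbf j\in\{0,\dots,J\}^S$. A *$\mathbf j$-box* is a subset of $\mathcal X$ obtained by fixing $\lfloor2^{j_i}x_i\rfloor$ for every $i\in S$. Its width in coordinate $i\in S$ is $w_{j_i}$, where $w_j=2^{-j}-1/n$.

A shape is *$\eta$-admissible* for $f$ if, on each $\mathbf j$-box containing a maximizer, $f$ is within $\eta$ of an affine function of $x_S$. The shape $(J,\dots,J)$ is always admissible. Define
$$N_\eta(f)=\min_{\mathbf j\ \eta\text{-admissible}}\#\{\mathbf j\text{-boxes that meet }\{\operatorname{gap}_f\le36\eta\}\}\in[1,n^s].$$
This is a second-order version of the zooming number of Kleinberg et al. (2008).

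**Regular GP priors.** Let $Q\subseteq[0,1]^S$ be an axis-parallel rectangle, possibly degenerate. Write $I_Qf$ for the affine interpolant of $f$ at the lowest corner of $Q$ and the adjacent corners.

**Definition 2.1.** Let $A\ge1$ and $\beta>0$. Consider a GP prior $p$ on $[0,1]^S$ with $|\mu_p|\le1$ and $k_p(x,x)\le1$. It is *$(A,\beta)$-regular* with scales $\ell_i\in(0,1]$ if there are functions $\omega_i:[0,\ell_i]\to[0,\infty)$, $i\in S$, with the following properties.

- **(R1) Growth.** $\omega_i(\theta h)\le A\theta^\beta\omega_i(h)$ for all $\theta\in[0,1]$.
- **(R2) Smoothness.** If $Q$ has sides $h_i\le\ell_i$ and $x\in Q$, then $\mathbb E(f(x)-I_Qf(x))^2\le A^2\max_i\omega_i(h_i)^2$.
- **(R3) Peaks.** For every $x$, $i$ and $h\le\ell_i$, there is $\phi$ in the unit ball of the reproducing kernel Hilbert space (RKHS) of $k_p$ such that
$$\phi(x)-\phi(y)\ge\omega_i(h)\,\mathbb 1\{|y_i-x_i|\ge h\}$$
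whenever $|y_m-x_m|\le\ell_m$ for all $m\in S$.

We write $V_p=\prod_{i\in S}\ell_i^{-1}$. Proposition 4.6 verifies these conditions for the usual kernels.

## 3 Algorithm

We study HP-GP-TS as stated by Sandberg and Haghir Chehreghani (2025). Their statement leaves ties unspecified, and we resolve them uniformly.

> **Algorithm 1: HP-GP-TS with uniform ties.** For $t=1,\dots,T$:
> 1. Draw $p_t$ from the posterior of $p^*$ given $H_t$.
> 2. Draw $\tilde f_t$ from the GP posterior under $p_t$.
> 3. Draw $x_t$ uniformly from $\arg\max_{\mathcal X}\tilde f_t$ and observe $y_t$.

Step 3 maximizes over the active inputs of $p_t$ and fills in the others at random. For a general $s$-sparse prior, steps 1 and 2 are replaced by a draw from the posterior of $f$.

Let $x^*$ be uniform on $\arg\max f$ and independent of everything else given $f$. Given $H_t$, the arm $x_t$ has the law of $x^*$ and is independent of $(S,f,x^*)$. Given $(H_t,S,f,x^*_S)$, the remaining coordinates of $x^*$ are independent and uniform.

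## 4 Regret analysis

Omitted proofs are in Appendices B and C.

### 4.1 Groupings

We first pass to bounded rewards. Fix $B\ge0$ and set
$$b=B+\sigma,\qquad \tau(B)=\mathbb E\big[(2\|f\|_\infty+3b)\,\mathbb 1\{\|f\|_\infty>B\}\big].$$
Let $\psi(v)=\mathbb E[\operatorname{clip}_{[-b,b]}(v+\epsilon_1)]/(2b)$ and $F=\psi\circ f$. Since $\psi$ is strictly increasing, $F$ and $f$ have the same maximizers. The algorithm itself does not clip.

Consider a joint law of $(F,W,x)$, where $F:\mathcal X\to[-\frac12,\frac12]$, $x\in\arg\max F$, and $W$ takes finitely many values. Let $\alpha$ be the law of $x$, and put $g_w=\mathbb E[F\mid W=w]$ and $\bar g=\mathbb EF$. Define
$$r=\mathbb E\max F-\langle\alpha,\bar g\rangle,\qquad \mathcal I(W)=\mathbb E\|g_W-\bar g\|^2_{L^2(\alpha)}.$$
We write $r_t$ and $\mathcal I_t(W)$ for these quantities under the law of $(F,W,x^*)$ given $H_t$. Thus $r_t=\mathbb E[\operatorname{gap}_F(x_t)\mid H_t]$.

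**Lemma 4.1.** (i) We have $\operatorname{gap}_F\le\operatorname{gap}_f/(2b)$. If $\|f\|_\infty\le B$, then also $\operatorname{gap}_f\le3b\operatorname{gap}_F$.

(ii) For any finite-valued function $W$ of $(S,f,x^*)$, $\sum_t\mathbb E\,\mathcal I_t(W)\le\frac12\operatorname{Ent}(W)$.

A *grouping* is a function $G$ of $(W,x)$, and its *groups* are the events $\{G=g\}$. Given $G$, draw $x'$ from the conditional law of $x$, independently of everything else. Define
$$r(G)=\mathbb E[\operatorname{gap}_F(x')],\qquad \Lambda(G)=\sum_g\max_w\mathbb P(G=g\mid W=w).$$
So $r(G)$ is the regret that Thompson sampling would incur if it were told $G$.

**Lemma 4.2.** If $F$ and $x$ are independent given $W$, then every grouping satisfies
$$|r-r(G)|\le\sqrt{\Lambda(G)\,\mathcal I(W)}.$$

The number of groups does not appear in this bound. Uniform ties keep $\Lambda(G)$ small even when there are exponentially many groups, as the simplest application shows.

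**Proposition 4.3.** On any finite arm set and for any prior, suppose that $|\arg\max f|\ge|\mathcal X|/N$ almost surely. Then Thompson sampling with uniform ties satisfies
$$\mathrm{BR}(T)\le3b\sqrt{NT\operatorname{Ent}(\arg\max f)/2}+T\tau(B).$$

*Proof.* Let $W$ be the set $\arg\max f$ and let $G=x^*$. Then $r(G)=0$ and $\Lambda(G)\le N$, so $r_t\le\sqrt{N\mathcal I_t(W)}$. Apply Lemma 4.1 and the Cauchy–Schwarz inequality. ∎

### 4.2 Analysis for arbitrary sparse priors

For an $s$-sparse prior, the proof above gives the information ratio $n^s$. This is exactly the number of distinct arms when $S$ is known, but it is too large on a fine grid. The next theorem replaces it by the number of near-optimal boxes.

**Theorem 4.4.** Let $\varepsilon\in[1/T,1/2]$ and $\bar N=\sup_{\eta\ge b\varepsilon/3}\mathbb E N_\eta(f)$. For every $s$-sparse prior, Thompson sampling with uniform ties satisfies
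$$\mathrm{BR}(T)\le C_s\,b\,L^{s+4}\sqrt{T\bar N\log(2d)}+18\,b\,\varepsilon T+T\tau(B).$$

For example, suppose that $f$ lies almost surely in a fixed Hölder ball of order $\nu\le2$. Then $\bar N=\mathcal O(\varepsilon^{-s/\nu})$, and the regret is $\tilde{\mathcal O}\big(T^{\frac{s+\nu}{s+2\nu}}(\log 2d)^{\frac\nu{s+2\nu}}\big)$.

The difficulty is that posterior samples disagree about both the active set and the resolution, so no single partition suits them all. We use a short list of partitions of the whole $d$-dimensional grid and build two groupings from it. The first reveals the finest cell around $x^*$ that carries enough posterior mass, and its regret is at most some $\delta$. The second exploits the fact that all finer cells are light, and its regret is at least about $2\delta$. By Lemma 4.2 both regrets are close to $r_t$, which forces $\delta$ and $r_t$ to be small.

### 4.3 Analysis of HP-GP-TS

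It remains to bound $\mathbb EN_\eta(f)$. This quantity is linear in the prior, so each GP can be treated separately.

**Lemma 4.5.** If $p$ is $(A,\beta)$-regular, then $\mathbb E_pN_\eta(f)\le C_{s,A,\beta}\,V_p\,L^{s/\beta}$ for every $\eta>0$.

The proof adds a small RKHS peak to $f$. This moves a local maximum next to a given near-optimal box, while changing probabilities by essentially a constant factor.

**Proposition 4.6.** Fix $\nu_0,\alpha_0>0$. Consider a centered GP whose kernel is RBF, Matérn with smoothness at least $\nu_0$, or rational quadratic with shape at least $\alpha_0$. Allow any variance at most one and any lengthscales $\lambda_i\in(0,\infty]$, $i\in S$. This GP is $(A,\beta)$-regular with
$$\ell_i=\min(1,\lambda_i),\qquad\beta=\min(1,\nu_0/2),\qquad A=A(s,\nu_0,\alpha_0).$$
The same holds for finite sums of these kernels with total variance at most one, taking the smallest $\ell_i$ among the summands.

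**Theorem 4.7.** Let $P_1$ be any hyperprior on $(A,\beta)$-regular priors with active sets of size $s$. Then HP-GP-TS with uniform ties satisfies
$$\boxed{\ \mathrm{BR}(T)\le C_{s,A,\beta}\,(1+\sigma)\,L^{\,s+\frac s{2\beta}+\frac92}\sqrt{T\;\mathbb E[V_{p^*}]\,\log(2d)}\ }$$

*Proof.* Take $B=1+4\sqrt{sL}$ and $\varepsilon=1/T$. Given $p^*$, the function $f$ is described by $n^s$ Gaussian values. Hence $\mathbb P(\|f\|_\infty>B)\le2n^se^{-8sL}\le2T^{-8}$ and $\mathbb E\|f\|_\infty^2\le C_sL$. The Cauchy–Schwarz inequality gives $T\tau(B)\le C_sb$. Now combine Theorem 4.4 with Lemma 4.5. ∎

### 4.4 Comparison to previous bounds

For fixed $s$ and lengthscales bounded below, Theorem 4.7 is informative once $T$ exceeds $\log d$ by a power of $L$. The bound of Sandberg and Haghir Chehreghani (2025) needs $T\gtrsim d^{2s}$, and it does not cover continuous hyperpriors. On the other hand, their bound allows arbitrary arm sets and kernels, so ours does not contain it.

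Chen et al. (2012) obtain a polylogarithmic dependence on $d$ through a dedicated testing phase, for a known RBF kernel with a short lengthscale. Theorem 4.7 needs no testing phase and allows arbitrarily weak inputs. It also needs no stationarity. Adding a mean function or an independent GP preserves (R1) and (R3), so any such addition is allowed as long as (R2) and the normalization hold.

## 5 Lower bounds

Take $n=2$ and relabel the arms as $\{0,1\}^d$. Let $S$ be uniform among the $|P|=\binom ds$ subsets of size $s$, and let
$$f(x)=\vartheta\prod_{i\in S}x_i,\qquad\vartheta\sim\mathcal N(0,a^2).$$
Each candidate prior is a centered GP of rank one. The *lexicographic* rule plays the lexicographically smallest maximizer, so it leaves inactive inputs at zero.

**Theorem 5.1.** Let $|P|\ge256$. On this instance, HP-GP-TS has the following properties.

1. With uniform ties and any $a>0$, $\ \mathrm{BR}(T)\le C(\sigma+a\sqrt{\log T})\sqrt{2^sT\log|P|}$ for an absolute constant $C$.
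2. With uniform ties and $a=\frac\sigma2\sqrt{\log|P|/T}$, $\ \mathrm{BR}(T)\ge\frac\sigma{110}\sqrt{T\log|P|}$.
3. With lexicographic ties and $a=\frac\sigma2\sqrt{|P|/T}$, $\ \mathrm{BR}(T)\ge\frac\sigma{110}\sqrt{T|P|}$.

For $s=1$ and $a\le1/2$, the priors are linear and regular with $\omega_i=0$. Part 2 therefore shows that the factor $\sqrt{\log d}$ in Theorems 4.4 and 4.7 cannot be improved. Parts 1 and 3 show that a logarithmic bound for all sparse priors must use the tie rule. In particular, it cannot follow from probability matching alone.

## 6 Conclusion

With uniform ties, Thompson sampling pays a factor $\sqrt{\log d}$ for not knowing the active inputs, and this dependence is tight. For regular GP priors, uncertainty about the kernel and the mean adds no dependence on the number of candidates to the bound. Holding inactive inputs at default values can lose this guarantee.

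The results have three limitations. The power of $L$ grows linearly with $s$, as it does in the information gain of the RBF kernel. The arms must form a grid, whereas the experiment that motivated this work uses a fixed random arm set. Finally, the inactive inputs must have almost no effect (Remark B.3).

## Appendix A: Extended discussion of related work

Randomization has long been used to exploit a low effective dimension. Examples are random search (Bergstra and Bengio, 2012), random embeddings (Wang et al., 2016; Nayebi et al., 2019) and hashed discretizations (Tyagi and Gärtner, 2013). Those algorithms are designed for the purpose, whereas we analyze exact posterior sampling. Chakraborty et al. (2023) and Deng et al. (2026) study Thompson sampling with sparse priors in contextual problems, where the environment supplies the high-dimensional covariates.

For a known prior in fixed dimension, Iwazaki (2025) and Takeno and Iwazaki (2026) prove $\tilde{\mathcal O}(\sqrt T)$ bounds with high probability for smooth kernels. Scarlett (2018) proves an $\Omega(\sqrt T)$ lower bound in one dimension. The analysis of Posterior-Width UCB (2026) also bounds an expected number of near-optimal cells. Wang (2026) studies GP-UCB with a Matérn variance and lengthscale estimated by maximum likelihood.

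Lemma 4.1(ii) and the Cauchy–Schwarz step in Lemma 4.2 follow Russo and Van Roy (2016), with a compressed learning target as in Dong and Van Roy (2018). The quantity $\log\Lambda(G)$ is the maximal leakage of Issa et al. (2020), and it plays a role similar to coverability (Xie et al., 2023). The random list of partitions in Appendix B.3 is an instance of color-coding (Alon et al., 1995).

## Appendix B: Proofs

### B.1 Information and groupings

*Proof of Lemma 4.1.* We have $\psi'(v)=\mathbb P(|v+\epsilon_1|<b)/(2b)\le1/(2b)$. For $|v|\le B$, the probability is at least $\mathbb P(|\epsilon_1|<\sigma)>2/3$. This proves (i).

Given $H_t$, $W=w$ and $x_t=x$, the clipped and rescaled observation has mean $g_w(x)$ and lies in an interval of length one. Pinsker's inequality therefore gives $\mathbb E\,\mathcal I_t(W)\le\frac12I(W;x_t,y_t\mid H_t)$. The chain rule proves (ii). ∎

*Proof of Lemma 4.2.* Let $\alpha_g$ be the law of $x$ given $G=g$. Conditional independence gives $\mathbb E[F\mid W=w,G=g]=g_w$. Since $\sum_g\mathbb P(g)\alpha_g=\alpha$,
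$$r-r(G)=\sum_{w,g}\mathbb P(w,g)\langle\alpha_g,g_w-\bar g\rangle.$$
By the Cauchy–Schwarz inequality, the square of this sum is at most
$$\Big(\sum_{w,g}\mathbb P(w\mid g)\,\mathbb P(g\mid w)\Big)\Big(\sum_{w,g}\mathbb P(w)\mathbb P(g)\langle\alpha_g,g_w-\bar g\rangle^2\Big).$$
The first factor is at most $\Lambda(G)$. The second is at most $\mathcal I(W)$ by Jensen's inequality. ∎

### B.2 A bound for one round

Let $\Delta_k=2^{-k}$ and $O_k=\{y:\operatorname{gap}_F(y)\le8\Delta_k\}$. Let $\Theta$ be a finite set of *types*. Each type $\theta$ specifies a partition of $\mathcal X$ into *coarse cells*, a refinement into *fine cells*, and numbers $u_\theta,v_\theta>0$.

**Lemma B.1.** Suppose that $F$ and $x$ are independent given $W$, and that $W$ determines types $\theta_1,\dots,\theta_K\in\Theta$. Let $N_1,N_2\ge1$. Suppose that almost surely, for each $k$, the cells of type $\theta=\theta_k$ satisfy the following.

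- (a) Given $W$, each coarse cell contains $x$ with probability at most $u_\theta$, and each fine cell with probability at most $v_\theta$.
- (b) $\operatorname{gap}_F\le\Delta_k$ on the fine cell containing $x$.
- (c) $O_k$ meets at most $N_1/u_\theta$ coarse cells.
- (d) Within the coarse cell containing $x$, the set $O_k$ meets at most $N_2u_\theta/v_\theta$ fine cells.

Then, with $Z=K|\Theta|N_1N_2$,
$$r\le5\Delta_K+33\sqrt{Z\,\mathcal I(W)}.$$

*Proof.* Fix $\lambda>0$ and write $\mathcal I=\mathcal I(W)$.

**First grouping.** Let $R_K$ be the sure event, and proceed through $k=K,\dots,1$. For a fine cell $c'$ of type $\theta$, call the event $R_k\cap\{\theta_k=\theta,x\in c'\}$ *heavy* if its probability is at least $\lambda v_\theta/\Delta_k$. Let $D_k$ be the union of the heavy events at step $k$, and let $R_{k-1}=R_k\setminus D_k$. Finally put $D_0=R_0$ and
$$\delta=\sum_{k=0}^K\Delta_k\mathbb P(D_k).$$

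The groups of $G^+$ are the heavy events and $D_0$. By (a), a heavy event $E$ at step $k$ contributes at most $v_\theta\le\Delta_k\mathbb P(E)/\lambda$ to $\Lambda(G^+)$. Together with (b) and $\operatorname{gap}_F\le1=\Delta_0$, this gives
$$r(G^+)\le\delta,\qquad\Lambda(G^+)\le1+\delta/\lambda.\tag{1}$$
The event $D_{k-1}$ lies in $R_k$ and avoids all heavy events at step $k$. Hence, for every $k\in[K]$, type $\theta$ and fine cell $c'$,
$$\mathbb P(D_{k-1},\ \theta_k=\theta,\ x\in c')\le\lambda v_\theta/\Delta_k.\tag{2}$$

**Second grouping.** For $k\in[K]$ and a coarse cell $c$ of type $\theta$, call $D_{k-1}\cap\{\theta_k=\theta,x\in c\}$ *large* if its probability is at least $2N_2\lambda u_\theta/\Delta_k$. Each large event is a group of $G^-$. For each pair $(k,\theta)$, the events that are not large are pooled into one group. The event $D_K$ is the last group. As before,
$$\Lambda(G^-)\le1+K|\Theta|+\delta/\lambda\le2Z+\delta/\lambda.\tag{3}$$

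Condition on an outcome $(F,W,x)$ in a large group $E$. The resampled arm $x'$ lies in the same coarse cell as $x$. By (d) and (2), it lies in $O_k$ with probability at most
$$\frac{N_2u_\theta}{v_\theta}\cdot\frac{\lambda v_\theta}{\Delta_k\mathbb P(E)}\le\frac12.$$
For an outcome in a pooled group $E$, condition (c) bounds the same probability by $2N_1N_2\lambda/(\Delta_k\mathbb P(E))$. Outside $O_k$ the gap exceeds $8\Delta_k=4\Delta_{k-1}$. Therefore
$$r(G^-)\ge\sum_{k=1}^K8\Delta_k\Big(\frac{\mathbb P(D_{k-1})}2-\frac{2|\Theta|N_1N_2\lambda}{\Delta_k}\Big)\ge2\delta-2\Delta_K-16\lambda Z.\tag{4}$$

**Comparison.** By Lemma 4.2, (1) and (3), both $r(G^+)$ and $r(G^-)$ differ from $r$ by at most
$$\xi=\sqrt{(2Z+\delta/\lambda)\mathcal I}\le\frac\delta4+\frac{\lambda Z}2+\frac{\mathcal I}\lambda.$$
Thus (1) and (4) give $2\delta-2\Delta_K-16\lambda Z\le\delta+2\xi$, which implies $\delta\le4\Delta_K+34\lambda Z+4\mathcal I/\lambda$. Consequently
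$$r\le\delta+\xi\le5\Delta_K+43\lambda Z+6\mathcal I/\lambda.$$
Take the infimum over $\lambda$ and use $2\sqrt{258}<33$. ∎

### B.3 Proof of Theorem 4.4

At a boundary maximizer the affine approximation can be steep, so an admissible box need not be near-optimal. The next lemma supplies the fine cells that handle this case.

**Lemma B.2.** Let $\mathbf j$ be $\eta$-admissible, and let $Q$ be the $\mathbf j$-box containing a maximizer $x^*$. There is a shape $\mathbf j'\ge\mathbf j$ such that:

- $\operatorname{gap}_f\le3\eta$ on the $\mathbf j'$-box containing $x^*$;
- $Q\cap\{\operatorname{gap}_f\le36\eta\}$ meets at most $(76s)^s$ of the $\mathbf j'$-boxes.

*Proof.* Let $h$ be the affine approximation on $Q$, with slopes $m_i$. Let $j'_i$ be the least $j\ge j_i$ with $|m_i|w_j\le\eta/s$. It exists because $w_J=0$. On each $\mathbf j'$-box, $h$ varies by at most $\eta$, which gives the first claim.

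Let $z$ be a corner of $Q$ maximizing $h$. If $y\in Q$ has gap at most $36\eta$, then
$$\sum_{i\in S}|m_i||y_i-z_i|=h(z)-h(y)\le38\eta.$$
If $j_i'>j_i$, minimality gives $|m_i|2^{1-j_i'}>\eta/s$, so $|y_i-z_i|<76s\,2^{-j_i'}$. Hence $y_i$ lies in one of the $76s$ fine intervals nearest to the endpoint $z_i$. If $j_i'=j_i$, there is only one interval. ∎

**Shapes.** Let $K=\lceil\log_2(1/\varepsilon)\rceil\le L$ and $\eta_k=2b\Delta_k/3$. Then $\Delta_K\le\varepsilon$ and $\eta_K\ge b\varepsilon/3$. For $k\in[K]$, let $\mathbf j_k$ attain $N_{\eta_k}(f)$, and let $\mathbf j_k'$ satisfy the conclusions of Lemma B.2. We take the lexicographically first choices, so the shapes are measurable functions of $(S,f,x^*_S)$.

**Partitions of the whole grid.** A *palette* is a pair $\mathbf a\le\mathbf a'$ in $\{0,\dots,J\}^d$. Its coarse and fine cells are the $\mathbf a$-boxes and $\mathbf a'$-boxes, formed using all $d$ coordinates. It *matches* scale $k$ if its restriction to $S$ is $(\mathbf j_k,\mathbf j_k')$.

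A uniformly random palette matches a given scale with probability at least $(J+1)^{-2s}$. Draw
$$M=\lceil(J+1)^{2s}\log(KT)\rceil$$
palettes independently. Some scale is left unmatched with probability at most $1/T$. By Fubini's theorem, there is a deterministic list for which this failure has prior probability at most $1/T$. Fix such a list. Its length does not depend on $d$.

Let $\theta_k$ consist of the first matching palette together with
$$u=\prod_{i\notin S}2^{-a_i},\qquad v=\prod_{i\notin S}2^{-a_i'}.$$
Given the palette, these numbers are determined by the coordinate sums of $\mathbf j_k$ and $\mathbf j'_k$. Thus $|\Theta|\le M(sJ+1)^2$.

**The learning target.** Set $W=\dagger$ if some scale is unmatched or $\|f\|_\infty>B$. Otherwise set
$$W=\big(l,S,x_S^*,(\mathbf j_k,\mathbf j'_k)_{k\le K}\big),\qquad l=\big\lceil\log_2\max_kN_{\eta_k}(f)\big\rceil\in\{0,\dots,sJ\}.$$
We call $l$ the *level*. On each level, $W$ takes at most $e^{\mathsf h}$ values, where
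$$\mathsf h=s\log(dn)+2sK\log(J+1)\le C_sL^2\log(2d).$$

Condition on $H_t$ and on the level being $l$. We check that Lemma B.1 applies with $N_1=2^l$ and $N_2=(76s)^s$.

- Given $W$, the coordinates of $x^*$ outside $S$ are uniform and independent of $F$. This gives the independence assumption and (a).
- By Lemmas B.2 and 4.1(i), $\operatorname{gap}_F\le3\eta_k/(2b)=\Delta_k$ on the fine cell of $x^*$. This is (b).
- By Lemma 4.1(i), $O_k\subseteq\{\operatorname{gap}_f\le36\eta_k\}$. Each $\mathbf j_k$-box is a union of $1/u$ coarse cells, which gives (c).
- A $\mathbf j_k'$-box meets a coarse cell in either zero or $u/v$ fine cells. Lemma B.2 then gives (d).

The corresponding constant is $Z_l=K|\Theta|(76s)^s2^l\le C_sL^{2s+4}2^l$.

**Combining the levels.** Continue to condition on $H_t$, and let $\pi_{t,l}$ be the posterior probability of level $l$. Let $\alpha^{(l)},\bar g^{(l)},r^{(l)},\mathcal I^{(l)}$ be the quantities of Section 4.1 conditioned on that level. Since $r_t=\mathbb E[F(x^*)-\bar g(x^*)\mid H_t]$,
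$$r_t\le\mathbb P(W=\dagger\mid H_t)+\sum_l\pi_{t,l}\big(r^{(l)}+\langle\alpha^{(l)},\bar g^{(l)}-\bar g\rangle\big).$$
Define
$$\mathcal J_{t,l}=\sum_{w\text{ of level }l}\mathbb P(W=w\mid H_t)\,\|g_w-\bar g\|_{L^2(\alpha)}^2.$$
Using $\alpha\ge\pi_{t,l}\alpha^{(l)}$ and the bias–variance decomposition,
$$\mathcal J_{t,l}\ge\pi_{t,l}^2\Big(\mathcal I^{(l)}+\|\bar g^{(l)}-\bar g\|^2_{L^2(\alpha^{(l)})}\Big).$$
Lemma B.1 therefore yields
$$r_t\le\mathbb P(W=\dagger\mid H_t)+5\varepsilon+34\sum_l\sqrt{Z_l\mathcal J_{t,l}}.\tag{5}$$

**Summing over rounds.** Let $W_l$ equal $W$ on level $l$ and a fixed symbol elsewhere. Then $\mathcal J_{t,l}\le\mathcal I_t(W_l)$. Let $\pi_l$ be the prior probability of level $l$. We have
$$\operatorname{Ent}(W_l)\le\pi_l\log(e/\pi_l)+\pi_l\mathsf h\le2^{-l}+\pi_l(l+\mathsf h),$$
where the last step uses $\pi\log(z/\pi)\le z-\pi$ with $z=2^{-l}$. Also $\sum_l2^l\pi_l\le2K\bar N$. Hence
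$$\sum_l2^l\operatorname{Ent}(W_l)\le C_sL^3\bar N\log(2d).$$
By the Cauchy–Schwarz inequality and Lemma 4.1(ii),
$$\sum_{t,l}\mathbb E\sqrt{Z_l\mathcal J_{t,l}}\le\Big(T(sJ+1)\sum_lZ_l\operatorname{Ent}(W_l)\Big)^{1/2}\le C_sL^{s+4}\sqrt{T\bar N\log(2d)}.$$
Finally, $\mathbb P(W=\dagger)\le\varepsilon+\mathbb P(\|f\|_\infty>B)$, and Lemma 4.1(i) gives
$$\mathrm{BR}(T)\le3b\sum_t\mathbb Er_t+2T\,\mathbb E\big[\|f\|_\infty\mathbb 1\{\|f\|_\infty>B\}\big].$$
Substituting (5) proves the theorem. ∎

**Remark B.3.** Suppose that the mean reward is $f+f_0$, where $f_0$ is part of the Bayesian model, may depend on all inputs, and satisfies $\|f_0\|_\infty\le\sigma/\sqrt T$. Let the agent play a uniform maximizer of a posterior sample of $f$. The Pinsker step then acquires an additive error of at most $T^{-1/2}$, so $\sum_t\mathbb E\mathcal J_{t,l}\le\operatorname{Ent}(W_l)+2\pi_l$. Theorem 4.4 holds with the extra term $2\sigma\sqrt T$.

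### B.4 Proof of Lemma 4.5

We work in the coordinates $S$. Put
$$q=sL,\qquad\zeta=\frac\eta{3A\sqrt q},\qquad\rho=(112A^2sq)^{1/\beta}.$$
Note that $e^{-q}\le n^{-s}$.

**An admissible shape.** Let $j_i^0$ be the least $j\geq0$ with $w_j\le\ell_i$. Call the $\mathbf j^0$-boxes *blocks*. There are at most $2^sV_p$ of them. Let $j_i$ be the least $j\ge j_i^0$ with $\omega_i(w_j)\le\zeta$. It exists because $w_J=0$ and, by (R1), $\omega_i(0)=0$.

Apply (R2) to the convex hull of each $\mathbf j$-box. The interpolation error at each grid point is Gaussian with second moment at most $A^2\zeta^2$. Its absolute value exceeds $\eta$ with probability at most $2e^{-2q}$. So $\mathbf j$ is $\eta$-admissible except with probability $2n^{-s}$, and the exception contributes at most $2$ to $\mathbb EN_\eta(f)$.

**A peak for each box.** Let $h_i=2\rho\,2^{-j_i}$ and $\mathcal L=\{i:j_i>j_i^0,\ h_i\le\ell_i\}$. For $i\in\mathcal L$, minimality of $j_i$ and (R1) give $\zeta<\omega_i(w_{j_i-1})\le A\rho^{-\beta}\omega_i(h_i)$. Hence
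$$\omega_i(h_i)>112Asq\zeta.\tag{6}$$
For $i\notin\mathcal L$, a block contains at most $4\rho$ intervals of level $j_i$. Indeed, either $j_i=j_i^0$, or else $j_i^0<J$ and $2^{-j_i^0}\le2w_{j_i^0}\le2\ell_i<2h_i$.

Fix a $\mathbf j$-box $Q$ in a block $U$, and let $z$ be the center of $Q$. Let $\phi$ be the sum, over $i\in\mathcal L$, of the functions given by (R3) for $(z,i,h_i)$. Its RKHS norm is at most $s$, and $\phi\le\phi(z)$ on $U$. For $x\in Q$, the reflection $2z-x$ also lies in $Q$. Second differences vanish on affine functions, so (R2) gives
$$\phi(z)-\phi(x)\le2\phi(z)-\phi(x)-\phi(2z-x)\le s\,\operatorname{sd}\big(2f(z)-f(x)-f(2z-x)\big)\le4As\zeta.\tag{7}$$

Let $E_Q$ be the set of functions on $U$ all of whose maximizers $y$ satisfy $|y_i-z_i|<h_i$ for every $i\in\mathcal L$. Put $\theta=1/(s\sqrt q)$. If $x\in Q$ and $y\in U$ violates one of these inequalities, then (6) and (7) give
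$$\theta\big(\phi(x)-\phi(y)\big)>108A\sqrt q\,\zeta=36\eta.$$
Therefore, if $Q$ meets $\{\operatorname{gap}_f\le36\eta\}$, then $f+\theta\phi\in E_Q$.

**Change of measure.** By the Cameron–Martin formula, the law of $f+\theta\phi$ on $U$ has density $e^{X-\mathbb V(X)/2}$ with respect to the law of $f$. Here $X$ is a centered Gaussian variable with $\mathbb V(X)\le\theta^2s^2=1/q$. Hölder's inequality gives
$$\mathbb P(f+\theta\phi\in E_Q)\le e^{1/2}\,\mathbb P(f\in E_Q)^{1-1/q}\le5\big(\mathbb P(f\in E_Q)+e^{-q}\big).$$
For the last step, consider separately whether $\mathbb P(f\in E_Q)$ exceeds $e^{-q}$.

Box centers are spaced $2^{-j_i}$ apart in coordinate $i$. So a given function belongs to $E_Q$ for at most $(4\rho+1)^s$ boxes in each block. Summing over the at most $n^s$ boxes,
$$\mathbb EN_\eta(f)\le2+5\big(2^sV_p(4\rho+1)^s+1\big)\le C_{s,A,\beta}V_pL^{s/\beta}.\qquad∎$$

### B.5 Proof of Theorem 5.1

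**Part 1.** The set $\arg\max f$ is determined by $S$ and the sign of $\vartheta$, and it contains at least a fraction $2^{-s}$ of the arms. Apply Proposition 4.3 with $B=2a\sqrt{\log T}$. Gaussian tail bounds give $T\tau(B)\le Cb$.

**Part 2.** Let $S_t$ be the active set of the sampled prior. Comparing the observations with pure noise gives
$$I(S;H_t)\le\frac{Ta^2}{2\sigma^2}=\frac{\log|P|}8.$$
Fano's inequality and $|P|\ge256$ then give $\mathbb P(S_t=S)\le1/4$. Since $\mathbb P(\vartheta\ge a/4)\ge0.4$, the event $\{\vartheta\ge a/4,\ S_t\ne S\}$ has probability at least $0.15$. On this event some input in $S\setminus S_t$ is drawn uniformly, so the conditional expected gap is at least $a/8$. Thus $\mathrm{BR}(T)\ge0.15\,aT/8$, which implies the claim.

**Part 3.** The algorithm only plays the zero vector and indicator vectors of $s$-subsets. Condition on $S$ and on a value $\vartheta\in[a/2,a]$. Among these arms, only the indicator of $S$ has nonzero mean. Let $T_S$ be the number of times it is played.

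Let $\mathbb E_0$ denote expectation when the same algorithm receives pure noise, so that $\sum_S\mathbb E_0T_S\le T$. The divergence between the two laws of the history is $\vartheta^2\mathbb E_0T_S/(2\sigma^2)$. By the Pinsker and Jensen inequalities,
$$\frac1{|P|}\sum_S\mathbb E[T_S\mid S,\vartheta]\le\frac T{|P|}+T\sqrt{\frac{a^2T}{4\sigma^2|P|}}\le\frac{3T}4.$$
Every other play has gap at least $a/2$, and $\mathbb P(a/2\le\vartheta\le a)\ge0.149$. Hence $\mathrm{BR}(T)\ge0.149\,aT/8$, which implies the claim. ∎

## Appendix C: Description of kernels

We prove Proposition 4.6. Each kernel in its statement is a mixture
$$k(x,y)=\int k_u(x,y)\,m(du),\qquad k_u(x,y)=\exp\Big(-\sum_{i\in S}u_i(x_i-y_i)^2\Big).$$
Up to the variance factor, $m$ is the law of $u_i=U/\lambda_i^2$, where $U$ is as follows.

- For the RBF kernel, $U=1/2$.
- For the rational quadratic kernel, $U$ is Gamma distributed with shape $\alpha$ and mean $1/2$.
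- For the Matérn kernel, $U=1/Y$, where $Y$ is Gamma distributed with shape $\nu$ and mean $2$.

Sums of kernels correspond to sums of the measures $m$. Define
$$\omega_i(h)^2=\frac14\int\min(1,u_ih^2)^2\,m(du).$$

**Condition (R2).** The functional $\mathcal Df=f(x)-I_Qf(x)$ vanishes on affine functions, and the absolute values of its coefficients sum to at most $2s+2$. Taylor's theorem gives
$$|\mathcal D e^{\mathrm i\langle\xi,\cdot\rangle}|\le(2s+2)\min\Big(1,\big(\textstyle\sum_i|\xi_i|h_i\big)^2\Big).$$
The spectral measure of $k_u$ has independent coordinates $\xi_i\sim\mathcal N(0,2u_i)$. So the variance of $\mathcal Df$ under $k_u$ is at most $C_s\sum_i\min(1,u_ih_i^2)^2$. Integrating over $m$ proves (R2).

**Condition (R3).** If $\omega_i(h)=0$, take $\phi=0$. Otherwise let
$$a(u)=\min(1,u_ih^2),\qquad\phi_0=\int a(u)\,k_u(x,\cdot)\,m(du).$$
For any finite combination $\mathcal D$ of point evaluations, the Cauchy–Schwarz inequality gives
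$$|\mathcal D\phi_0|\le\int a(u)\operatorname{sd}_{k_u}(\mathcal Df)\,m(du)\le2\omega_i(h)\operatorname{sd}_k(\mathcal Df).$$
Hence $\phi_0$ has RKHS norm at most $2\omega_i(h)$. It is maximized at $x$. If $|y_i-x_i|\ge h$, then $1-k_u(x,y)\ge a(u)/2$, so $\phi_0(x)-\phi_0(y)\ge2\omega_i(h)^2$. Take $\phi=\phi_0/(2\omega_i(h))$.

**Condition (R1).** Since $\omega_i^2$ is additive in $m$, it suffices to treat a single kernel. Then $\omega_i(h)^2$ is proportional to $\Phi(h^2/\lambda_i^2)$, where $\Phi(t)=\mathbb E\min(1,Ut)^2$. We must show that $\Phi(\theta t)\le A^2\theta^\beta\Phi(t)$ for $\theta,t\in[0,1]$.

For the RBF and rational quadratic kernels, $t^2\Phi(1)\le\Phi(t)\le t^2\mathbb EU^2$. We have $\mathbb EU=1/2$ and $\mathbb EU^2\le(1+1/\alpha_0)/4$. The Paley–Zygmund inequality bounds $\Phi(1)$ from below in terms of $\alpha_0$, which proves the claim.

For the Matérn kernel, the density of $Y$ multiplied by $y^{1-\beta}$ is proportional to $y^{\nu-\beta}e^{-\nu y/2}$. This is nondecreasing on $(0,1]$ because $\beta\le\nu/2$. Hence $\Psi(y)=\mathbb P(Y\le\min(y,1))$ satisfies
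$$\Psi(\theta y)\le\theta^\beta\max(1,y)^\beta\,\Psi(y).$$
Let $R\geq1$ be a random variable with $\mathbb P(R\ge r)=r^{-2}$ for $r\ge1$. For $t\le1$,
$$\Phi(t)=\mathbb E\Psi(tR)+t^2\,\mathbb E\big[Y^{-2}\mathbb 1\{Y>1\}\big].$$
On the event $tR>1$, the value $\Psi(tR)$ is constant, and $tR$ has the conditional law of $R$. Since $\mathbb ER^\beta\le\mathbb ER=2$, it follows that $\Phi(\theta t)\le2\theta^\beta\Phi(t)$. ∎
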